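# Solving Zero-Sum Extensive-Form Games from Gradient Feedback Takes Polynomially Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual regret minimization, laminar regret minimization and first-order methods access the payoffs of an extensive-form game only through sequence-form gradients. In matrix games, logarithmically many gradients suffice for any fixed accuracy. We prove that extensive-form games require polynomially many in the worst case. For all small $\delta,\theta>0$ there is a $c>0$ and a family of two-player zero-sum perfect-recall games, with at most $N$ leaves, binary moves, depth $O(\log N)$ and payoffs in $[0,1]$, on which every gradient method still has saddle-point gap at least $1-\delta$ after $N^c$ iterations, with probability at least $1-\delta$. The method may be randomized, know the tree, use unlimited computation, and ask for $N^{1/2-\theta}$ exact gradients per iteration. The accuracy and the batch exponent are both optimal: the gap never exceeds $1$, and one batch of $\lceil\sqrt N\rceil$ gradients determines the payoff matrix. The exponent $c$ is small and is not optimized. The result separates Nash equilibrium from reduced-normal-form quantal response equilibrium, whose iteration complexity at fixed precision does not depend on $N$. It also yields lower bounds for self-play regret, for regularized games with small bias, and for safe opponent exploitation.

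## Introduction

The standard solvers for large zero-sum *extensive-form games (EFGs)* are iterative. They include *counterfactual regret minimization (CFR)* (Zinkevich et al. 2007) and first-order methods on the sequence form (Hoda et al. 2010). Their iteration counts can be remarkably small: CFR$^+$ essentially solved heads-up limit Texas hold'em in fewer than two thousand iterations (Bowling et al. 2015). Their general guarantees, however, grow polynomially with the size of the game.

Farina, Kroer, and Sandholm (2019) extended CFR to convex losses and convex sets at each decision point. Their framework, *laminar regret minimization (LRM)*, computes quantal response equilibria (QREs) and other regularized equilibria. In their experiments these often took fewer iterations than Nash equilibria. They also proposed a regularizer as a cheap proxy for exploitability. This raises a basic question. Is the unregularized problem really harder, or could a better method solve it in a number of iterations that barely depends on the size of the game, as mirror prox does for matrix games (Nemirovski 2004)?

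In this paper we show that no such method exists. On suitable games with $N$ leaves, a method that sees the payoffs only through gradients needs $N^{\Omega(1)}$ iterations to improve on the trivial saddle-point gap by any constant. This holds for every choice of regularizers, step sizes, predictions, alternation and averaging, and it needs no complexity assumption.

Earlier lower bounds do not answer this question.

- Fan, Kroer, and Farina (2024) and Soleymani et al. (2026) give regret lower bounds on sequence-form polytopes. Their losses come from an adversary, and need not be consistent with a fixed game whose two players are controlled by the solver.
- For matrix games, Kornowski and Shamir (2024) prove a deterministic $\tilde\Omega(\epsilon^{-2/3})$ bound for the oracle that we use. It is matched by Karmarkar, O'Carroll, and Sidford (2026), and Wu and Fang (2026) treat randomized methods. At constant accuracy, matrix games cannot give more than a logarithmic bound.
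- Anagnostides et al. (2024) and Peng and Rubinstein (2024) give iteration lower bounds for learning in EFGs. These concern general-sum games and rely on complexity assumptions.

Our hard game contains a chain of $L$ secret keys. Each key helps to uncover the next, and the value of the game depends on the last one. The difficulty is that a mixed strategy can spread its error along the chain, so that each link is violated with probability only $1/L$. Refereed bisection (Feige and Kilian 1997) overcomes this, but it spends polylogarithmically many bits on each of $\log L$ stages, which gives a tree of quasi-polynomial size. Our main technical contribution is a dispute game with $O(\log L)$ bits in total, counting all private moves and chance moves. One player makes binding commitments in only a constant number of secretly chosen stages. A search with backtracking ensures that a quarter of all stages would expose a false claim.

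We then hide the chain from gradient queries with Gaussian noise. This step combines the chain method of Nemirovski and Yudin (1983) with the Gaussian conditioning used by Simchowitz, El Alaoui, and Recht (2018) and Braverman et al. (2020).

## Sequence Form and Gradient Feedback

A *game tree* specifies the moves, the chance probabilities and the information sets of two players with perfect recall. A *game* adds a payoff in $[0,1]$ at each leaf, which Player 1 pays to Player 2.

In the sequence form (von Stengel 1996), the players choose $x\in\mathcal X$ and $y\in\mathcal Y$ from two polytopes, and the expected payoff is $x^\top Ay$. Each leaf contributes its payoff, multiplied by its chance probability, to one entry of $A$. The *value* is $\min_x\max_y x^\top Ay$. The *saddle-point gap* of a profile is
$$\xi(x,y)=\max_{\hat y\in\mathcal Y}x^\top A\hat y-\min_{\hat x\in\mathcal X}\hat x^\top Ay\;\in[0,1].$$

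A *gradient query* submits arbitrary real vectors $(u,v)$ and receives $(A^\top u,Av)$ exactly. A *gradient method* knows the game tree and learns about the payoffs only through such queries. It works in *rounds*. In each round it submits a batch of queries, chosen by any measurable randomized rule from the earlier answers.

The counterfactual and laminar losses at all decision points can be computed from $Ay$, $A^\top x$, the current strategies and the known regularizers. An iteration of CFR or LRM is therefore one round with one query, or two rounds under alternation. A best response also costs one query. The model does not cover algorithms, such as linear programming, that read and store the whole payoff table.

**Theorem 1.** *Fix $\delta,\theta\in(0,1/4]$. There is a constant $c>0$ such that the following holds for all sufficiently large $N$. There are a game tree with at most $N$ leaves, at most two moves per node and depth $O(\log N)$, and distributions $\mathcal D_0,\mathcal D_1$ over its payoffs in $[0,1]$. Games drawn from $\mathcal D_0$ have value at most $\delta$, and games drawn from $\mathcal D_1$ have value at least $1-\delta$. For every gradient method with at most $N^c$ rounds and at most $N^{1/2-\theta}$ queries per round:*

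*(a) the laws of its output under $\mathcal D_0$ and $\mathcal D_1$ are within total variation distance $\delta$;*

*(b) if it outputs a profile $(x,y)$, then under either distribution $\xi(x,y)\ge1-\delta$ with probability at least $1-\delta$.*

In particular, finding an $\epsilon$-Nash equilibrium takes $N^{\Omega(1)}$ rounds for every fixed $\epsilon<1/2$. For $\epsilon=1/2$, two best responses suffice (Daskalakis, Mehta, and Papadimitriou 2009). The batch exponent $1/2$ cannot be improved either, by the following standard observation, proved in the appendix.

**Proposition 1.** *On any game tree with at most $N$ leaves, one round of $\lceil\sqrt N\rceil$ gradient queries determines $A$.*

The next two sections prove Theorem 1. Logarithms in parameter choices are to base 2.

## The Audit Game

We need two standard tools. The first is an error-correcting code. The second is the first-difference protocol obtained from noisy binary search (Feige et al. 1994; Nisan 1993), with its randomness reduced as in Newman (1991). The appendix contains proofs of both.

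**Lemma 1.** *Fix $\eta\in(0,1)$ and let $w\ge2$. The following exist, with constants depending only on $\eta$.*

*(i) An alphabet $\Gamma$ of constant size and a list $\mathcal F$ of $O(w)$ hash functions $\{0,1\}^w\to\Gamma$ such that $\Pr_{f\in\mathcal F}[f(z)=f(z')]\le\eta$ whenever $z\ne z'$.*

*(ii) A protocol for two parties, each holding a string in $\{0,1\}^w$. It uses a public seed drawn from a list of size $O(w)$, and exchanges $O(\log w)$ bits in a fixed order. For every pair of strings, with probability at least $1-\eta$ it outputs the first index where they differ, or reports correctly that they are equal.*

### Parameters and rules

Fix $\alpha\in(0,1/6)$. Choose a constant $K$ with $(3/4)^K\le\alpha/2$. Let $\eta=\alpha/(2K)$ and $m=\lceil1/\eta\rceil$, and apply Lemma 1 with this $\eta$. For large $w$, and a constant $\gamma\in(0,1)$ fixed in Lemma 2, let
$$B=\lfloor\sqrt w\rfloor,\qquad D=\lfloor\gamma w/\log w\rfloor,\qquad T=4D,\qquad L=B^D.$$

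The payoffs depend on *keys* $k_0,\dots,k_L\in\{0,1\}^w$, where $k_0=0^w$. A *claim at position $r$* is a triple $(r,f,a)$ with $f\in\mathcal F$ and $a\in\Gamma$. It is *true* if $f(k_r)=a$.

Player 2 is the *prover* and Player 1 is the *auditor*. The game starts with one recorded claim $(L,f_0,a_0)$, where $f_0\in\mathcal F$ is nonconstant and $a_0$ is in its range. This *initial claim* is true for some choices of $k_L$ and false for others.

There are $T$ stages. After stage $t$, the public state consists of the position $r_t$ of the latest recorded claim and a set of positions $S_t\subseteq[0,r_t)$ containing $0$. Informally, $S_t$ holds the positions whose keys are currently undisputed. We write $l_t=\max S_t$. Initially $S_0=\{0\}$ and $r_0=L$.

The *checkpoints* of stage $t$ are the integers
$$l_{t-1}+i\left\lceil\frac{r_{t-1}-l_{t-1}}{B}\right\rceil,\qquad i\ge1,$$
that are smaller than $r_{t-1}$. Let $\Lambda_t$ consist of these checkpoints and the nonzero elements of $S_{t-1}$. Stage $t$ runs as follows.

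1. Chance draws $f_{t,1},\dots,f_{t,m}$ independently and uniformly from $\mathcal F$, and shows them only to the auditor.
2. The auditor may privately *seal* a table in $\Gamma^{\Lambda_t\times[m]}$. She may do so in at most $K$ stages. The *correct table* has entry $f_{t,j}(k_p)$ at $(p,j)$, but she may seal any table.
3. Chance draws $j_t\in[m]$ uniformly. It publishes $j_t$ and all $f_{t,j}$ with $j\neq j_t$. The function $f_{t,j_t}$ is *withheld*.
4. Chance publishes a seed, and the players publicly exchange bits in the order prescribed by Lemma 1(ii).
5. The prover publicly passes, or announces a claim $(p,f_{t,j},a)$ with $p\in\Lambda_t$ and $j\ne j_t$. The auditor publicly disputes or ignores the announcement. Only a disputed claim is recorded.

The prover's moves are unrestricted, and so are the auditor's moves in an unsealed stage. In a sealed stage, her moves in steps 4 and 5 are forced. She follows the protocol with her table as input, after deleting column $j_t$, listing the rows in increasing order of position, encoding in binary and padding to length $w$. She disputes the announcement exactly when $a$ differs from her entry at $(p,j)$. The prover does not observe whether a stage is sealed.

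At the end of the stage, $r_t=p$ if a claim at position $p$ was recorded, and $r_t=r_{t-1}$ otherwise. Then
$$l_t=\max\big((\Lambda_t\cup\{0\})\cap[0,r_t)\big),\qquad S_t=\big(S_{t-1}\cap[0,r_t)\big)\cup\{l_t\}.\tag{1}$$
Since $|\Lambda_t|\le T+B=o(w)$, every table fits in $w$ bits when $w$ is large.

After stage $T$, the auditor either concedes, in which case the prover wins, or makes a public *challenge*. A challenge consists of a sealed stage $t$, a position $s\in S_t$, and a recorded claim at position $s$ or $s+1$.

A challenge leads to a *showdown*, where the prover names $z\in\{0,1\}^w$ and the auditor simultaneously names $z'\in\{0,1\}^w$. If $s=0$, we say that $z$ *passes* when $z=0^w$. If $s>0$, it passes when $f_{t,j_t}(z)$ equals the entry at $(s,j_t)$ of the table sealed in stage $t$. The prover loses if

- $z$ does not pass, or
- $z=z'=k_s$ and the challenged claim is false.

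Otherwise he wins. The payoff is $1$ if he wins and $0$ if he loses.

Both players remember all of their moves and observations, so the game has perfect recall. The keys enter only through the second losing condition. In particular, the game tree does not depend on them.

**Lemma 2.** *For every $\theta\in(0,1/4]$ there is a $\gamma\in(0,\theta/5]$ such that, for large $w$, at most $R=2^{\theta w}$ histories end in a concession or a challenge. The tree has at most $2^{(2+\theta)w}$ leaves, and it can be written with binary moves and depth $O(w)$.*

*Proof.* Apart from the contents of a sealed table, a stage has at most $w^C$ outcomes, where $C\ge1$ depends only on $\alpha$. The contents of all the sealed tables take $O(Km(T+B))=o(w)$ bits. The challenge takes $O(\log w)$ bits. The number of histories is therefore at most
$$w^{CT}\,2^{o(w)}\le2^{4C\gamma w+o(w)}.$$
Take $\gamma=\theta/(5C)$. Each showdown has $2^{2w}$ leaves, which gives the leaf count.

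Now replace every move by a balanced binary tree of moves by the same player, or by chance, with the intermediate choices hidden from the other player. This preserves the leaves, the value and perfect recall. The resulting depth is $O(T\log w+w)=O(w)$. ∎

### Value of the audit game

Given the public history of all $T$ stages, call stage $t$ *exposed* if, for some $s\in S_t$, a claim at position $s$ or $s+1$ is recorded at some time. The auditor can challenge whenever she has sealed an exposed stage.

**Lemma 3.** *In every history, at least $T/4$ stages are exposed.*

*Proof.* The sequence $r_t$ is nonincreasing. We first note that
$$u\ge t\ \text{ and }\ r_u>l_t\quad\Longrightarrow\quad S_u\cap[0,l_t]=S_t.\tag{2}$$
This follows from (1) by induction on $u$. While $r_u>l_t$, no element of $S_t$ is removed. Also $l_t$ is a candidate in the maximum that defines $l_u$, so $l_u\ge l_t$.

Next we show that stage $t$ is exposed whenever $r_T\le l_t+1$. If $r_T=l_t+1$, take $s=l_t$. Otherwise, let $u>t$ be the first stage with $r_u\le l_t$. A claim at position $r_u\in\Lambda_u$ is recorded in that stage. By (2) we have $l_{u-1}\ge l_t$, so $r_u$ is not a checkpoint of stage $u$. Hence $r_u\in S_{u-1}\cap[0,l_t]=S_t$, and we take $s=r_u$.

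Call stage $t$ an *advance* if $r_t>l_{t-1}$, and a *retreat* otherwise. An advance adds at most one element to the set $S$. A retreat removes at least one element and adds none. Since $|S_T|\ge1=|S_0|$, at least $T/2$ stages are advances. Let $\Delta_t=r_t-l_t$. The spacing of the checkpoints gives
$$\Delta_t\le\lceil\Delta_{t-1}/B\rceil\qquad\text{for every advance }t.\tag{3}$$

Suppose that $t$ is an advance that is not exposed. Then $r_T\ge l_t+2$, so $\Delta_t\ge2$. By (2), $\Delta_u\le\Delta_t$ for all $u\ge t$. Since every $\Delta_u$ is at most $L=B^D$, inequality (3) shows inductively that the $i$-th such advance has $\Delta_t\le B^{D-i}$. There are therefore fewer than $D$ of them. At least $T/2-D=T/4$ stages are exposed. ∎

**Theorem 2.** *For every choice of keys, the audit game has value at least $1-\alpha$ if the initial claim is true, and at most $\alpha$ if it is false.*

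*Proof.* The strategies below depend on the keys. This is allowed, since we are bounding the value of a fixed game.

Suppose first that the initial claim is true. In each stage, the prover runs the protocol on the correct table with column $j_t$ deleted. This requires only the published hash functions. If the protocol points to an entry $(p,j)$, he announces the true claim $(p,f_{t,j},f_{t,j}(k_p))$. Otherwise he passes. In a showdown he names $k_s$.

All recorded claims are then true. The prover can lose only if some sealed stage $t$ has an incorrect entry at $(s,j_t)$ with $s\in S_t\setminus\{0\}$. Call such a stage *bad*.

Condition on the whole history up to the moment when a table is sealed. If the table is correct, the stage is not bad. Otherwise, let $p$ be the smallest position with an incorrect entry, and fix such an entry $(p,j)$. The index $j_t$ and the seed have not yet been drawn. So, with probability at least $1-1/m-\eta$, we have $j_t\ne j$ and the protocol succeeds.

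In that event the protocol points to an incorrect entry in row $p$. The auditor is forced to dispute the prover's claim, so $r_t=p$. Every element of $S_t$ is then smaller than $p$, and the stage is not bad. At most $K$ tables are sealed, so the prover loses with probability at most $K(1/m+\eta)\le\alpha$.

Now suppose that the initial claim is false. The auditor privately draws $K$ stages, independently and uniformly, and seals the correct table in each of them. In every other stage she behaves exactly as if she had sealed the correct table. She disputes only false claims, so all recorded claims are false.

Fix any strategy of the prover. The public history of the $T$ stages is a function of the indices $j_t$, the published hash functions, the seeds and the prover's randomness. This history, the choice of sealed stages, and the withheld functions are thus mutually independent. By Lemma 3, some sealed stage is exposed with probability at least $1-(3/4)^K$.

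The auditor takes the first such stage $t$, challenges with a position $s$ and a claim that witness its exposure, and names $k_s$. She selects the witness by a fixed rule from the public history. The prover loses if $z=k_s$, so he wins only if $z\ne k_s$ and $z$ passes. This is impossible for $s=0$. For $s>0$ it requires $f_{t,j_t}(z)=f_{t,j_t}(k_s)$. The triple $(t,s,z)$ is independent of the withheld functions, so this has probability at most $\eta$. Altogether he wins with probability at most $(3/4)^K+\eta\le\alpha$. ∎

## Hiding the Keys from Gradient Queries

Exact gradients of the audit game would reveal the keys quickly, because each key changes isolated entries of an otherwise known matrix. We prevent this by adding small noise to the payoffs. The noise is drawn once and becomes part of the game, so the oracle remains exact.

Let $n=2^w$. Consider a history $h$ that leads to a showdown, and let $s=s(h)\le L-1$ be its challenged position. The $n\times n$ payoff matrix of this showdown is $C_h-E_h$, where:

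- $C_h(z',z)=1$ if $z$ passes, and $0$ otherwise. This matrix is determined by the tree.
- $E_h=e_{k_s}e_{k_s}^\top$ if $k_s$ passes and the challenged claim is false, and $E_h=0$ otherwise. This matrix depends on the keys only through $k_s$ and $k_{s+1}$.

The *noisy game* replaces each showdown matrix by
$$\alpha\mathbf 1\mathbf 1^\top+(1-2\alpha)(C_h-W_h),\qquad W_h=E_h+\sigma G_h,\qquad\sigma=\alpha/w.\tag{4}$$
Here the $G_h$ are independent matrices with independent standard Gaussian entries.

Draw $k_1,\dots,k_{L-1}$ independently and uniformly. Let $\mathcal P_1$ be the law of the noisy game when $k_L$ is fixed to make the initial claim true. Let $\mathcal P_0$ be its law when $k_L$ is fixed to make it false. The noise can push payoffs outside $[0,1]$, and we will condition this event away. Until then, we let a method behave arbitrarily, within its budget, on answers that no valid game produces.

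The matrix $A$ is a known matrix plus a sum of known multiples of the $W_h$, each placed in known rows and columns. A gradient query can therefore be answered using one left product and one right product with each $W_h$. The next lemma replaces these exact products by products with fresh noise. A *noisy query* to $h$ submits a unit vector $v$ and receives $E_hv+\sigma g$, where $g$ is a new standard Gaussian vector.

**Lemma 4.** *An algorithm that makes adaptive left and right products with the matrices $W_h$ can be simulated with noisy queries. For every fixed choice of keys, the simulated answers have exactly the correct joint law. The simulator does not know the keys, uses the same rounds, and makes at most one noisy query per product.*

*Proof.* Process the products one at a time. For each $h$, let $U_h$ and $V_h$ be the spans of the left and right vectors used so far. The answers so far determine, and are determined by, the component of each $W_h$ orthogonal to $U_h^\perp\otimes V_h^\perp$. We maintain the following invariant: given the past, the components of the $G_h$ in $U_h^\perp\otimes V_h^\perp$ are independent standard Gaussians on those spaces.

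Consider a right product $W_hv$. By linearity we may assume that $v$ is a unit vector orthogonal to $V_h$. If the original vector lies in $V_h$, no query is needed. Let $\Pi$ be the orthogonal projection onto $U_h$. The vector $\Pi W_hv$ is known from earlier left products. By the invariant, the remainder $(I-\Pi)W_hv$ has the conditional law of $(I-\Pi)(E_hv+\sigma g)$, which one noisy query supplies.

The component of $G_h$ that is still unobserved is orthogonal to the newly observed one, and hence independent of it. This preserves the invariant. Left products are handled in the same way, since $E_h$ is symmetric.

Finally, the orthogonalized vectors depend only on the submitted vectors. All noisy queries of a round can therefore be submitted together. ∎

We can now show that a method advances by essentially at most one key per round.

**Theorem 3.** *Consider a gradient method with $q\le L-1$ rounds and at most $b$ queries per round. The laws of its transcript, including its own randomness, under $\mathcal P_0$ and $\mathcal P_1$ are within total variation distance*
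$$\sqrt{\frac{2qbR}{\sigma^2n}}.$$

*Proof.* By Lemma 4, it suffices to treat an algorithm that makes at most $2bR$ noisy queries per round. Define a *reference experiment* with the same random keys. In round $i$ of this experiment, every query to a history with $s(h)\ge i$ is answered as if $E_h=0$. Other queries are answered normally.

In the reference experiment, the means of the answers in round $i$ use only matrices with $s(h)\le i-1$. By induction, the transcript through round $i$ is a function of $k_0,\dots,k_i$ and independent randomness. Since $q\le L-1$, the full transcript has the same law for both choices of $k_L$.

Fix either choice. We compare the joint laws of the keys and the transcript in the reference and real experiments. Given the keys and the past, the two laws of an answer in round $i$ differ only if $s=s(h)\ge i$. In that case they are Gaussians with covariance $\sigma^2I$ and means $0$ and $E_hv$. Their Kullback–Leibler divergence is
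$$\frac{\|E_hv\|^2}{2\sigma^2}\le\frac{v_{k_s}^2}{2\sigma^2}.$$

In the reference experiment, $v$ depends on the keys only through $k_0,\dots,k_{i-1}$. Since $i\le s\le L-1$, the key $k_s$ is uniform and independent of $v$. Hence $\mathbb E[v_{k_s}^2]=1/n$. The chain rule gives
$$\mathrm{KL}(\text{reference}\,\|\,\text{real})\le q\cdot2bR\cdot\frac1{2\sigma^2n}=\frac{qbR}{\sigma^2n}.$$
Apply Pinsker's inequality for each choice of $k_L$, discard the keys, and use the triangle inequality. ∎

*Proof of Theorem 1.* Let $\alpha=\delta/6$ and $w=\lfloor\log N/(2+\theta)\rfloor$. Take $\gamma$ from Lemma 2 and set $c=\gamma/8$. By Lemma 2, the tree has the required size and shape. Writing it with binary moves does not change how $A$ is assembled from the $W_h$.

For large $N$ we have
$$2^{\gamma w/3}\le L\le2^{\gamma w/2}\le2^{\theta w/10},\qquad N^c+1\le L-1,\qquad N^{1/2-\theta}\le2\cdot2^{(1-3\theta/2)w}.$$
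Even if we give the method one extra round, it follows that
$$\frac{qbR}{\sigma^2n}\le2\,(w/\alpha)^2\,2^{-2\theta w/5}=o(1).$$

There are at most $N$ Gaussian entries. With probability at least $1-2Ne^{-w^2/2}=1-o(1)$, all of them have absolute value at most $w$. Let $\mathcal D_0$ and $\mathcal D_1$ be $\mathcal P_0$ and $\mathcal P_1$ conditioned on this event.

By (4), every payoff now lies in $[0,1]$ and is within $2\alpha$ of the corresponding payoff of the audit game. By Theorem 2, the value is at most $3\alpha$ under $\mathcal D_0$ and at least $1-3\alpha$ under $\mathcal D_1$. By Theorem 3, the two transcript laws are within distance $o(1)$, uniformly over all methods with the given budget. This proves (a).

For (b), use the extra round to query the output profile $(x,y)$. The transcript then determines
$$v^-=\min_{\hat x}\hat x^\top Ay\qquad\text{and}\qquad v^+=\max_{\hat y}x^\top A\hat y,$$
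and the value lies between these two numbers. The event $v^-\le3\alpha$ is certain under $\mathcal D_0$, so it has probability $1-o(1)$ under $\mathcal D_1$. The event $v^+\ge1-3\alpha$ is certain under $\mathcal D_1$, so it has probability $1-o(1)$ under $\mathcal D_0$. Under either distribution, therefore,
$$\xi(x,y)=v^+-v^-\ge1-6\alpha=1-\delta$$
with probability $1-o(1)$. ∎

## Application Domains

We now return to the problems studied by Farina, Kroer, and Sandholm (2019).

### Regret in self-play

After $q$ simultaneous iterations, the two players' regrets sum to $q$ times the gap of their average sequence-form profile. Theorem 1(b) therefore gives the following.

**Corollary 1.** *On the games of Theorem 1, run any two regret minimizers with gradient feedback for a fixed number $q\le N^c$ of simultaneous iterations. With probability at least $1-\delta$, their regrets sum to at least $(1-\delta)q$.*

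Polynomial dependence on the size of the game is thus unavoidable even when the two learners are designed together and share all of their feedback.

### Quantal response equilibrium

Let $U$ be the payoff matrix of the reduced normal form. The logit QRE with precision $\lambda>0$ is the saddle point of
$$\min_p\max_{p'}\ p^\top Up'+\phi(p)-\phi(p'),\qquad\phi(p)=\frac1\lambda\sum_ip_i\ln p_i.\tag{5}$$
Ling, Fang, and Kolter (2018) showed that this corresponds to regularizing the sequence form with dilated entropy.

**Proposition 2.** *In every game with payoffs in $[0,1]$, $q\ge1$ gradient queries suffice to find a profile whose saddle-point gap in (5) is at most $4\lambda/(q+2)$.*

This is a standard analysis of smooth fictitious play, included in the appendix. Linear rates are also known (Cen, Wei, and Chi 2021; Sokota et al. 2023). What matters here is the comparison with Theorem 1. At fixed precision and accuracy, QRE takes $O(1)$ gradient queries, while Nash equilibrium takes $N^{\Theta(1)}$ in the worst case.

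### Regularized and perturbed games

This advantage disappears when the regularization has small bias. Restrict each decision point to a compact convex subset of its simplex, such that every action distribution is within total variation distance $\tau$ of the subset. Add regularizers $d_1,d_2$ whose ranges on the restricted strategy sets have lengths $\Omega_1,\Omega_2$. The sets and regularizers may depend on the tree, but not on the payoffs. Let $\xi'$ be the saddle-point gap of $x^\top Ay+d_1(x)-d_2(y)$ on the restricted sets.

**Corollary 2.** *Let $H=O(\log N)$ be the depth of the tree in Theorem 1, and suppose that $\epsilon+\Omega_1+\Omega_2+2\tau H<1-\delta$. Under either distribution of that theorem, every method within its budget has $\xi'>\epsilon$ with probability at least $1-\delta$.*

*Proof.* Dropping the regularizers changes the gap by at most $\Omega_1+\Omega_2$. Any unrestricted deviation can be moved into the restricted sets, one decision point at a time. By coupling the two plays, this changes its payoff by at most $\tau H$. Hence $\xi\le\xi'+\Omega_1+\Omega_2+2\tau H$, and Theorem 1(b) applies. ∎

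### Opponent exploitation

Let $v^*$ be the value of a game, and let $x^\circ$ be a known strategy of Player 1. A strategy $y$ has *gain* $(x^\circ)^\top Ay-v^*$ and *exploitability* $v^*-\min_x x^\top Ay$.

Responding to $x^\circ$ under a known penalty on the distance from a given equilibrium takes a single gradient. The next result shows that no comparably cheap rule can approximate the true tradeoff between gain and exploitability in all games.

**Corollary 3.** *Take $\delta=1/10$ in Theorem 1. There is a family of games with at most $N+3$ leaves for which no method within the budget of that theorem solves the following task with probability $2/3$ on every game. Given an exact Nash equilibrium and $x^\circ$, find a strategy with exploitability at most $1/10$ whose gain is at least half of the largest gain attainable with zero exploitability.*

*Proof.* Player 2 first stays out, for payoff $1/2$, or enters. After entry, Player 1 settles for payoff $1/2$, resigns for payoff $1$, or plays the game of Theorem 1. Staying out and settling is an equilibrium whatever the payoffs of that subgame are, so $v^*=1/2$. Let $x^\circ$ resign. A gradient of the new game can be computed from one gradient of the subgame.

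Suppose that the output enters with probability $\rho$, so that its gain is $\rho/2$. Under $\mathcal D_1$, entering and playing optimally has zero exploitability and gain $1/2$, so success requires $\rho\ge1/2$. Under $\mathcal D_0$, the exploitability is at least $\rho(1/2-1/10)$, so success requires $\rho\le1/4$. The two output laws would then be at distance at least $1/3$, contrary to Theorem 1(a). ∎

## Conclusions and Future Research

We showed that the worst-case number of gradient rounds needed to solve a zero-sum EFG is $N^{\Theta(1)}$ for every fixed saddle-point gap in $(0,1)$. The lower bound survives unlimited computation and batches of almost $\sqrt N$ queries. Regularization can remove the dependence on $N$, but on our games it can do so only by giving up any useful bound on the unregularized gap.

The optimal exponent is not determined here. Ours is small and depends on $\delta$ and $\theta$, so the theorem gives no useful numerical bound at the sizes of games solved in practice. Our games also end with long private moves by both players, which poker does not have. It would be valuable to know whether a polynomial lower bound holds when all moves are public and only chance outcomes are private.

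## References

Anagnostides, I.; Kalavasis, A.; Sandholm, T.; and Zampetakis, M. 2024. On the complexity of computing sparse equilibria and lower bounds for no-regret learning in games. In *ITCS*. arXiv:2311.14869.

Bowling, M.; Burch, N.; Johanson, M.; and Tammelin, O. 2015. Heads-up limit hold'em poker is solved. *Science* 347.

Braverman, M.; Hazan, E.; Simchowitz, M.; and Woodworth, B. 2020. The gradient complexity of linear regression. In *COLT*.

Cen, S.; Wei, Y.; and Chi, Y. 2021. Fast policy extragradient methods for competitive games with entropy regularization. In *NeurIPS*.

Daskalakis, C.; Mehta, A.; and Papadimitriou, C. 2009. A note on approximate Nash equilibria. *Theoretical Computer Science* 410.

Fan, Z.; Kroer, C.; and Farina, G. 2024. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. In *NeurIPS*.

Farina, G.; Kroer, C.; and Sandholm, T. 2019. Online convex optimization for sequential decision processes and extensive-form games. In *AAAI*. arXiv:1809.03075.

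Feige, U., and Kilian, J. 1997. Making games short. In *STOC*.

Feige, U.; Raghavan, P.; Peleg, D.; and Upfal, E. 1994. Computing with noisy information. *SIAM Journal on Computing* 23.

Hoda, S.; Gilpin, A.; Peña, J.; and Sandholm, T. 2010. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research* 35.

Karmarkar, I.; O'Carroll, L.; and Sidford, A. 2026. Solving matrix games with near-optimal matvec complexity. Preprint.

Kornowski, G., and Shamir, O. 2024. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, revised version.

Ling, C. K.; Fang, F.; and Kolter, J. Z. 2018. What game are we playing? End-to-end learning in normal and extensive form games. In *IJCAI*.

Nemirovski, A. 2004. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization* 15.

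Nemirovski, A., and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Newman, I. 1991. Private vs. common random bits in communication complexity. *Information Processing Letters* 39.

Nisan, N. 1993. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*.

Peng, B., and Rubinstein, A. 2024. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. In *COLT*.

Simchowitz, M.; El Alaoui, A.; and Recht, B. 2018. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*.

Sokota, S.; D'Orazio, R.; Kolter, J. Z.; Loizou, N.; Lanctot, M.; Mitliagkas, I.; Brown, N.; and Kroer, C. 2023. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. In *ICLR*.

Soleymani, A.; Fan, Z.; Ratliff, L. J.; Jaillet, P.; and Farina, G. 2026. Tropical Gaussian anticoncentration: Optimal instance-dependent bounds for online learning in extensive-form games. arXiv:2611.11877.

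von Stengel, B. 1996. Efficient computation of behavior strategies. *Games and Economic Behavior* 14.

Wu, W., and Fang, C. 2026. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.

Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2007. Regret minimization in games with incomplete information. In *NIPS*.

## Supplementary Material

### Omitted proofs

*Proof of Lemma 1.* (i) Let $|\Gamma|=\lceil2/\eta\rceil$, and draw $\lceil4w/\eta^2\rceil$ independent uniformly random functions. By Hoeffding's inequality, a fixed pair $z\ne z'$ collides under more than an $\eta$ fraction of them with probability at most $e^{-2w}$. There are fewer than $4^w$ pairs, so some list works for all of them.

(ii) Append $0$ to one string and $1$ to the other, and pad both with zeros to length $2^d$, where $d=O(\log w)$. The strings now have a first difference $i^*$, and $i^*=w+1$ exactly when the originals are equal.

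Consider the binary tree of dyadic intervals $(l,r]$, with an infinite path of copies attached below each leaf. Call a node *correct* if its interval contains $i^*$. Equivalently, the prefixes of length $l$ agree and the prefixes of length $r$ differ.

The parties walk on this tree, starting at the root. In each step they compare their prefixes of lengths $l$, $\lfloor(l+r)/2\rfloor$ and $r$, by exchanging four fresh public random parities for each. Given the past, all three comparisons are right with probability at least $13/16$. If the comparisons indicate that the node is incorrect, the parties move to its parent, or stay if it is the root. Otherwise they move to the child that appears to contain $i^*$.

Let $\Phi$ be the depth of the deepest correct ancestor of the current node, possibly the node itself, minus the distance to that ancestor. A step with three right comparisons increases $\Phi$ by one. Any other step decreases it by at most one. By the Azuma–Hoeffding inequality, $\Phi\ge d$ after $O(d+\log(1/\eta))$ steps with probability at least $1-\eta/2$. The current interval then identifies $i^*$.

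To reduce the randomness, sample $\lceil4w/\eta^2\rceil$ independent copies of the whole public random string. By Hoeffding's inequality and a union bound over the $4^w$ input pairs, some such list has error at most $\eta$ on every pair. ∎

*Proof of Proposition 1.* The tree determines a set of at most $N$ entries outside which $A$ vanishes. Let $b=\lceil\sqrt N\rceil$. At most $b$ rows contain more than $b$ of these entries. Read those rows by taking the vectors $u$ to be standard basis vectors. Take the vectors $v$ to be $(1^i,2^i,3^i,\dots)$ for $i=0,\dots,b-1$. Each remaining row has at most $b$ unknown entries, and they are determined by a Vandermonde system. ∎

*Proof of Proposition 2.* The conjugate of $\phi$ on the simplex is $\phi^*(v)=\lambda^{-1}\ln\sum_ie^{\lambda v_i}$. The gap of $(p,p')$ in (5) is
$$g=\phi(p)+\phi(p')+\phi^*(-Up')+\phi^*(U^\top p).$$
One query at the sequence-form images of $p$ and $p'$ determines $Up'$ and $U^\top p$. It therefore determines the logit responses $\hat p=\nabla\phi^*(-Up')$ and $\hat p'=\nabla\phi^*(U^\top p)$. Move both strategies a fraction $\beta$ of the way toward these responses.

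Hoeffding's lemma gives $\phi^*(v+e)\le\phi^*(v)+\langle\nabla\phi^*(v),e\rangle+\lambda\|e\|_\infty^2/2$. Apply this to the last two terms of $g$, and apply convexity to the first two. The terms $\hat p^\top U\hat p'$ cancel, so the new gap is at most
$$g+\beta\big[\phi(\hat p)+\hat p^\top Up'+\phi(\hat p')-p^\top U\hat p'-\phi(p)-\phi(p')\big]+\lambda\beta^2=(1-\beta)g+\lambda\beta^2.$$
Use $\beta=2/(i+2)$ in step $i=0,1,\dots$. Induction then gives a gap of at most $4\lambda/(q+2)$ after $q\ge1$ steps. ∎
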